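# Linear Convergence of Multiobjective Proximal Gradient Algorithms on Hadamard Manifolds under a Partial Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiobjective proximal gradient algorithm is known to converge linearly under the Polyak–Łojasiewicz (PL) inequality. This paper weakens that hypothesis on Hadamard manifolds, for objectives that are sums of a function with Lipschitz gradient and a real-valued convex function. We introduce a partial PL inequality, which follows from an error bound strictly weaker than the PL inequality. Under it, the algorithm with an arbitrarily small correction step converges linearly to a weakly Pareto optimal point, at a rate independent of curvature. Without the correction, convergence can be sublinear. The inequality is also necessary for uniform linear decay of the product of the objective gaps. When the nonsmooth terms vanish, no correction is needed: the partial PL inequality, the error bound and uniform linear convergence of the original algorithm to weakly Pareto optimal points are equivalent.

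**Keywords:** Hadamard manifold; multiobjective optimization; proximal gradient algorithm; error bound; linear convergence

## 1. Introduction

Many constrained or nonconvex problems become simpler when posed on a suitable Riemannian manifold, and many first-order methods now have Riemannian versions. For composite objectives, Huang and Wei [2] and Bergmann et al. [3] analysed proximal gradient methods on manifolds.

For several objectives, Fliege and Svaiter [4] developed the steepest descent method, and Tanabe, Fukuda and Yamashita [5] introduced its proximal version. In [6] the latter authors formulated a multiobjective PL inequality with constant $c$. They proved that it gives $u_0(x_{k+1})\le(1-c/l)u_0(x_k)$, where $u_0$ is a merit function and $l$ is the proximal parameter. Theorem 3 of [1] gives this estimate on Hadamard manifolds. Chen, Tang and Yang [8] improved the rate for strongly convex objectives by rescaling them. The error bounds assumed in the recent works [9, 10] are, as their authors note, equivalent to the PL inequality.

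For one objective the picture is more complete. Luo and Tseng [11] derived linear convergence from a bound on the distance to the solution set. Karimi et al. [12] and Drusvyatskiy and Lewis [13] related such bounds to the PL inequality and to quadratic growth, and Zhang [14] proved necessity results. With several objectives these arguments meet an obstacle. The individual gradients need not vanish at a Pareto point, so a distance bound controls the objective gaps only to first order.

Starting from [1, 6], we obtain the following results for problem (3) below, with all subproblems solved exactly.

1. The PL inequality implies an error bound for the weakly Pareto optimal points that dominate the current point. This bound implies a *partial PL inequality* (Proposition 1). The first implication is strict, even for smooth objectives (Example 2).
2. Under the partial PL inequality, a corrected algorithm converges linearly, in merit value and in the iterates (Theorem 1). No curvature bound or bounded level set is needed. Under the PL inequality, suitable parameters also retain the factor in [1]. The correction costs $m$ further subproblems for $m$ objectives and no further gradients. It cannot be omitted (Example 1).
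3. The partial PL inequality is necessary for uniform linear decay of the product of the objective gaps, in a class of descent methods containing both algorithms (Theorem 2).
4. If the nonsmooth terms vanish, the unchanged algorithm of [1] converges linearly to weakly Pareto optimal points, uniformly in the starting point, if and only if the error bound holds (Theorem 3). Convexity is not assumed.

To our knowledge these results are new in Euclidean space as well. The correction borrows from bargaining theory. It uses the ideal point of Kalai and Smorodinsky [15] and an average of individually best outcomes, as in Raiffa [16], and it is analysed through Nash's product [17]. Navon et al. [18] earlier used bargaining to select common descent directions.

Section 2 fixes notation. Section 3 contains the algorithms, the rate analysis and the examples. Section 4 concludes.

## 2. Preliminaries

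The geometric facts below can be found in [19, 20]. Let $M$ be a finite-dimensional Hadamard manifold with distance $d$. Each $\exp_x:T_xM\to M$ is a diffeomorphism with $d(x,\exp_xv)=\|v\|$, and closed bounded sets are compact. Parallel transport along the geodesic from $x$ to $y$ is written $P_{x,y}$. For $t\in[0,1]$ put $[y,z]_t=\exp_y(t\exp_y^{-1}z)$. Then

$$d^2(x,[y,z]_t)\le(1-t)d^2(x,y)+t\,d^2(x,z)-t(1-t)d^2(y,z).\tag{1}$$

**Definition 1.** A function $h:M\to\mathbb R$ is *convex* if $h([y,z]_t)\le(1-t)h(y)+th(z)$ for all $y,z\in M$ and $t\in[0,1]$.

Convex functions are locally Lipschitz and have directional derivatives $h'(x;v)=\lim_{t\downarrow0}(h(\exp_xtv)-h(x))/t$. Define the inductive mean by

$$\operatorname{av}(y^1)=y^1,\qquad \operatorname{av}(y^1,\dots,y^j)=[\operatorname{av}(y^1,\dots,y^{j-1}),y^j]_{1/j}.$$

By induction, $h(\operatorname{av}(y^1,\dots,y^m))\le\frac1m\sum_jh(y^j)$ for convex $h$.

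**Definition 2.** A function $f\in C^1(M)$ is *$L$-smooth* if $\|P_{x,y}\operatorname{grad}f(x)-\operatorname{grad}f(y)\|\le L\,d(x,y)$ for all $x,y\in M$.

For such $f$, integration along geodesics gives

$$|f(\exp_xv)-f(x)-\langle\operatorname{grad}f(x),v\rangle|\le\tfrac L2\|v\|^2.\tag{2}$$

Along unit-speed geodesics $f$ has an $L$-Lipschitz derivative. Hence, by (1), $f+\frac l2d^2(p,\cdot)$ is convex for every $p\in M$ and $l\ge L$.

Let $I=\{1,\dots,m\}$ and $F=(F_i)_{i\in I}:M\to\mathbb R^m$. Vector inequalities are componentwise.

**Definition 3.** A point $x$ is *weakly Pareto optimal* if no $z\in M$ satisfies $F(z)<F(x)$. For locally Lipschitz, directionally differentiable $F_i$, the *slope* at $x$ is

$$s(x)=\sup_{\|v\|\le1}\min_{i\in I}\{-F_i'(x;v)\}\in[0,\infty),$$

and $x$ is *Pareto stationary* if $s(x)=0$.

Weakly Pareto optimal points are Pareto stationary.

**Definition 4.** A nonempty set $\Omega\subset M$ is a *lower set* if $x\in\Omega$ and $F(y)\le F(x)$ imply $y\in\Omega$.

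Examples are $M$ itself and the nonempty sublevel sets of $F$.

## 3. Multiobjective Proximal Gradient Algorithms on Hadamard Manifolds

### 3.1. Algorithms and descent analysis

We study

$$\min_{x\in M}F(x),\qquad F_i=f_i+g_i\quad(i\in I),\tag{3}$$

where each $f_i$ is $L$-smooth, $L>0$, and each $g_i:M\to\mathbb R$ is convex. Fix $l\ge L$. The decrease of $F_i$ predicted for a step $v\in T_xM$ is

$$\delta_i(x,v)=-\langle\operatorname{grad}f_i(x),v\rangle+g_i(x)-g_i(\exp_xv)-\tfrac l2\|v\|^2.$$

**Definition 5** [1, 7]**.** The simple and regularized merit functions are

$$u_0(x)=\sup_{z\in M}\min_{i\in I}\{F_i(x)-F_i(z)\},\qquad u_l(x)=\max_{v\in T_xM}\min_{i\in I}\delta_i(x,v).$$

We write $u_L$ when $l=L$. The zeros of $u_0$ are the weakly Pareto optimal points, and the definition gives

$$u_0(y)\le u_0(x)-\min_i\{F_i(x)-F_i(y)\}\qquad(x,y\in M).\tag{4}$$

**Definition 6.** The set of *admissible steps* at $x$ and the *ideal decrease* of the $i$th objective are

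$$A(x)=\{v\in T_xM:\delta_j(x,v)\ge0\text{ for all }j\in I\},\qquad b_i(x)=\max_{v\in A(x)}\delta_i(x,v).$$

**Lemma 1.** *Let $x\in M$, $v\in T_xM$, $t\in[0,1]$ and $i\in I$.*

(i) $\delta_i(x,v)\le F_i(x)-F_i(\exp_xv)\le\delta_i(x,v)+l\|v\|^2$.

(ii) $\delta_i(x,tv)\ge t\delta_i(x,v)+\frac l2t(1-t)\|v\|^2$.

(iii) *The maxima defining $u_l$ and $b_i$ are attained, and $0\le u_l(x)\le\min\{u_0(x),b_i(x),s(x)^2/(2l)\}$. Moreover, $u_l(x)=0$ if and only if $s(x)=0$.*

(iv) *If $v\in A(x)$, then $l\|v\|^2\le8u_l(x)$. If $v$ attains $u_l(x)$, then $l\|v\|^2\le2u_l(x)$.*

**Proof.** Part (i) follows from (2), and (ii) from convexity of $t\mapsto g_i(\exp_xtv)$. That convexity also gives $\delta_i(x,v)\le-F_i'(x;v)-\frac l2\|v\|^2$, so

$$\min_i\delta_i(x,v)\le s(x)\|v\|-\tfrac l2\|v\|^2.$$

Thus $A(x)$ is compact, and it contains $0$. Together with (i), this proves attainment and the bounds in (iii). Since $\delta_i(x,tv)/t\to-F_i'(x;v)$ as $t\downarrow0$, positivity of $s(x)$ implies positivity of $u_l(x)$.

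For $v\in A(x)$, take $t=1/2$ in (ii) to get $u_l(x)\ge l\|v\|^2/8$. For a maximizer, (ii) gives $(1-t)u_l(x)\ge\frac l2t(1-t)\|v\|^2$. Divide by $1-t$ and let $t\uparrow1$. ∎

The algorithm of [1] is the following, except that we also allow $l=L$.

**Algorithm 1.**

- Step 1. Choose $l\ge L$ and $x_0\in M$. Set $k=0$.
- Step 2. Compute $v_k$ attaining $u_l(x_k)$. Stop if $u_l(x_k)=0$.
- Step 3. Set $x_{k+1}=\exp_{x_k}v_k$, increase $k$ by one and return to Step 2.

This step maximizes the smallest predicted decrease. It may miss a much larger decrease available to a single objective. The next algorithm collects a fixed fraction of each such decrease.

**Algorithm 2.**

- Step 1. Choose $l\ge L$, $\varepsilon\in(0,1/2]$ and $x_0\in M$. Set $k=0$.
- Step 2. Compute $v^0$ attaining $u_l(x_k)$. Stop if $u_l(x_k)=0$.
- Step 3. For each $j\in I$, compute $v^j\in A(x_k)$ attaining $b_j(x_k)$.
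- Step 4. With $y^j=\exp_{x_k}v^j$, set $x_{k+1}=[y^0,\operatorname{av}(y^1,\dots,y^m)]_{\varepsilon/10}$. Increase $k$ by one and return to Step 2.

A sequence that stops is continued as a constant sequence. This agrees with the update formulas, because $A(x)=\{0\}$ when $u_l(x)=0$.

**Remark 1.** On a curved manifold, convexity of $g_i$ guarantees convexity of $g_i\circ\exp_x$ only along lines through the origin. Unlike [1], we therefore do not rely on convexity of the composite subproblems. Any global solutions may be chosen.

**Lemma 2.** *The iterates of Algorithm 2 satisfy, for all $i\in I$,*

$$F_i(x_k)-F_i(x_{k+1})\ge(1-\varepsilon)u_l(x_k)+\frac{\varepsilon}{10m}b_i(x_k),\qquad l\,d^2(x_k,x_{k+1})\le8u_l(x_k).\tag{5}$$

**Proof.** Write $u=u_l(x_k)$ and $t=\varepsilon/10$. The second inequality follows from Lemma 1(iv) and convexity of $d^2(x_k,\cdot)$. Lemma 1(iv) also gives $l\,d^2(y^0,y^j)\le(\sqrt2+\sqrt8)^2u=18u$. Since $F_i+\frac l2d^2(y^0,\cdot)$ is convex,

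$$F_i(x_{k+1})\le(1-t)F_i(y^0)+\frac tm\sum_{j\in I}\big(F_i(y^j)+9u\big).$$

By Lemma 1(i), we have $F_i(y^0)\le F_i(x_k)-u$ and $F_i(y^i)\le F_i(x_k)-b_i(x_k)$, while $F_i(y^j)\le F_i(x_k)$ for every $j$. Substitution gives the first inequality. ∎

The next lemma compares an arbitrary nearby dominating point with the ideal decreases. Its proof interpolates along geodesics of $M$, which is why no curvature constant appears.

**Lemma 3.** *Suppose $F(y)\le F(x)$ and $l\,d^2(x,y)\le\Gamma u_l(x)$, where $\Gamma\ge0$. Then*

(i) $F_i(x)-F_i(y)\le(1+3\Gamma)b_i(x)$ *for all $i\in I$;*

(ii) $u_l(y)\le5(1+2\Gamma)u_l(x)$.

**Proof.** The functions $D_i(p)=F_i(x)-F_i(p)-l\,d^2(x,p)$ are concave, and $D_i(\exp_xv)\le\delta_i(x,v)$ by Lemma 1(i). For any $p\in M$, choose $v$ attaining $u_l(p)$ and put $p(t)=\exp_p(tv)$ for $0<t\le1$. Lemma 1(i) and (ii) give

$$F_i(p)-F_i(p(t))\ge t\,u_l(p)+\frac{l(1-t)}{2t}d^2(p,p(t)).\tag{6}$$

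(i) By (6), $D_i(x(1/3))\ge u_l(x)/3$. With $t=1/(1+3\Gamma)$ and $p=[x(1/3),y]_t$, concavity yields

$$D_i(p)\ge\tfrac{1-t}3u_l(x)+t\big(F_i(x)-F_i(y)-\Gamma u_l(x)\big)=t\big(F_i(x)-F_i(y)\big)\ge0$$

for every $i$. Hence $\exp_x^{-1}p\in A(x)$, and (i) follows.

(ii) Put $p=y(1/5)$. By (6) and $d^2(x,p)\le2d^2(x,y)+2d^2(y,p)$, we have $D_i(p)\ge u_l(y)/5-2\Gamma u_l(x)$ for every $i$. On the other hand, $\min_iD_i(p)\le u_l(x)$. ∎

### 3.2. Convergence rate analysis

Throughout this subsection $\Omega$ is a lower set.

**Definition 7.** We consider three conditions on $\Omega$.

**(PL)** There is $c>0$ such that $Lu_L(x)\ge c\,u_0(x)$ for all $x\in\Omega$.

**(EB)** There is $\kappa>0$ such that every $x\in\Omega$ admits a weakly Pareto optimal point $\bar x$ with

$$F(\bar x)\le F(x),\qquad d(x,\bar x)\le\kappa s(x).$$

**(PPL)** There is $\rho\in(0,1]$ such that, for all $x\in\Omega$ and $z\in M$,

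$$b_i(x)\ge\rho\,\big(F_i(x)-F_i(z)\big)\quad\text{for at least one }i\in I.\tag{7}$$

Condition (PL) with $\Omega=M$ is the hypothesis of [1, 6]. We call (PPL) the *partial PL inequality*.

**Remark 2.** For (PPL) it suffices that a PL inequality hold after a change of units depending arbitrarily on the point. Indeed, suppose each $x\in\Omega$ has weights $\omega_i>0$ with

$$\max_v\min_i\omega_i\delta_i(x,v)\ge\rho\sup_z\min_i\omega_i\big(F_i(x)-F_i(z)\big).$$

A maximizer on the left lies in $A(x)$, so (7) holds for an index attaining the minimum on the right.

**Proposition 1.** *Condition* (PL) *implies $u_l\ge(c/l)u_0$ on $\Omega$, and it implies* (EB) *with $\kappa=2/c$. Condition* (EB) *implies* (PPL) *with $\rho=1/(1+3(1+4l\kappa)^2)$.*

**Proof.** Assume (PL). Multiplying a maximizer for $u_L(x)$ by $L/l$ and using convexity of the $g_i$ gives $u_l\ge(L/l)u_L\ge(c/l)u_0$.

For (EB) we adapt the usual Ekeland-type slope argument. By Lemma 1(iii), $s^2\ge2c\,u_0$ on $\Omega$. By (4), $u_0$ is then finite and continuous on $M$. Let $x\in\Omega$ and $\sigma=\sqrt{2c}/4$. Choose $\bar x$ minimizing $\sqrt{u_0}+\sigma d(x,\cdot)$ on the closed set $\{F\le F(x)\}\subset\Omega$.

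Suppose $u_0(\bar x)>0$. Along some unit-speed geodesic from $\bar x$, every $F_i$ falls by at least $\frac34s(\bar x)t$ for small $t>0$. By (4), $\sqrt{u_0}$ falls by at least $3s(\bar x)t/(8\sqrt{u_0(\bar x)})\ge\frac32\sigma t$. This contradicts minimality. Thus $u_0(\bar x)=0$, and

$$\sigma d(x,\bar x)\le\sqrt{u_0(x)}\le s(x)/\sqrt{2c},$$

which is (EB) with $\kappa=2/c$.

Now assume (EB) and fix $x\in\Omega$. By Lemma 1(i),

$$\min_i\{F_i(x)-F_i(y)\}-2l\,d^2(x,y)\le u_l(x)-l\,d^2(x,y)\qquad(y\in M).$$

The left side therefore has a maximizer $p$, and its maximum is nonnegative. With $r=d(x,p)$, it follows that $F(p)\le F(x)$ and $lr^2\le u_l(x)$. For $\|v\|\le1$ and $t>0$, maximality gives

$$\min_i\{F_i(p)-F_i(\exp_ptv)\}\le2l\big((r+t)^2-r^2\big),$$

so $s(p)\le4lr$.

Applying (EB) at $p$ yields a weakly Pareto optimal $\bar x$ with $F(\bar x)\le F(x)$ and $d(x,\bar x)\le(1+4l\kappa)r$. Lemma 3(i), with $\Gamma=(1+4l\kappa)^2$, gives $b_i(x)\ge\rho(F_i(x)-F_i(\bar x))$ for all $i$. For any $z$, some $i$ satisfies $F_i(z)\ge F_i(\bar x)$, and this index satisfies (7). ∎

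The index in (7) may change at each iteration, and it need not be the index of the smallest gap. We therefore follow the product of the gaps,

$$\Pi_z(x)=\prod_{i\in I}\max\{F_i(x)-F_i(z),0\}.$$

For $m=1$ and a minimizer $z$, this is the ordinary optimality gap.

**Theorem 1.** *Assume* (PPL)*, let $x_0\in\Omega$, and put $\theta=\varepsilon\rho/(10m)$. The iterates of Algorithm 2 converge to a weakly Pareto optimal point $x_*$. With $\Delta=\max_i\{F_i(x_0)-F_i(x_*)\}$, for all $k\ge0$ and $z\in M$,*

$$\Pi_z(x_{k+1})\le(1-\theta)\Pi_z(x_k),\tag{8}$$

$$u_0(x_k)\le\frac\Delta\theta(1-\theta)^{k/m},\qquad d(x_k,x_*)\le\frac{2m}\theta\sqrt{\frac{8\Delta}{l\theta}}\,(1-\theta)^{k/(2m)}.\tag{9}$$

*If* (PL) *holds, then in addition*

$$u_0(x_{k+1})\le\Big(1-(1-\varepsilon)\frac cl\Big)u_0(x_k).\tag{10}$$

**Proof.** By (5), the values $F_i(x_k)$ are nonincreasing and $x_k\in\Omega$. By (5) and (7), for each $k$ and $z$ there is an index $i$ with

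$$F_i(x_k)-F_i(x_{k+1})\ge\theta\big(F_i(x_k)-F_i(z)\big).\tag{11}$$

The corresponding factor of $\Pi_z$ is multiplied by at most $1-\theta$, and no factor increases. This proves (8).

Let $F_i^\infty=\lim_kF_i(x_k)$ and $J=\{i:F_i^\infty>-\infty\}$. Fix $k$ and apply (11) with $z=x_n$. One index works for infinitely many $n$. That index belongs to $J$ and satisfies (11) with $F_i^\infty$ in place of $F_i(z)$. Hence $J\ne\emptyset$ and

$$\pi_k:=\prod_{i\in J}\big(F_i(x_k)-F_i^\infty\big)\le(1-\theta)^k\pi_0.$$

By (5), each factor is at least $u_l(x_k)/2$, so

$$l\,d^2(x_k,x_{k+1})\le16\,\pi_k^{1/|J|}.\tag{12}$$

The step lengths are summable. Thus $x_k$ converges to some $x_*$, and $F^\infty=F(x_*)$.

Fix $z$ and $k\ge1$, and select an index in (11) for each of the first $k$ steps. Some index $i$ is selected at least $k/m$ times. If it is first selected at step $j$, then (11) gives $F_i(x_j)-F_i(z)\le\Delta/\theta$. The positive part of this gap never increases, and each selection multiplies it by at most $1-\theta$. Therefore

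$$F_i(x_k)-F_i(z)\le\frac\Delta\theta(1-\theta)^{k/m}.$$

For $k=0$ this bound holds for some $i$ directly by (11). Taking the supremum over $z$ proves the first estimate in (9). By (4), $u_0(x_*)\le u_0(x_k)\to0$, so $x_*$ is weakly Pareto optimal.

For the second estimate, sum the bounds $d(x_j,x_{j+1})\le\sqrt{8u_0(x_j)/l}$ over $j\ge k$ and use $1-(1-\theta)^{1/(2m)}\ge\theta/(2m)$. Finally, (10) follows from (4), (5) and $u_l\ge(c/l)u_0$. ∎

**Remark 3.** Given any parameter $l'>L$ allowed in [1], take $l=L$ and $\varepsilon\le\min\{1/2,1-L/l'\}$. The factor in (10) is then at most the factor $1-c/l'$ of [1].

**Remark 4.** There is also a local version. Suppose only that $x_*$ is a cluster point of Algorithm 2 and that (7) holds with $z=x_*$ for all $x$ in a ball $B$ about $x_*$. Then $\pi_k=\Pi_{x_*}(x_k)\to0$, and $\pi_{k+1}\le(1-\theta)\pi_k$ whenever $x_k\in B$. By (12), the path from $x_k$ up to its first exit from $B$ has length $O(\pi_k^{1/(2m)})$. Once $x_k$ is close enough to $x_*$, no exit occurs, and $x_k\to x_*$ R-linearly.

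We turn to necessity.

**Definition 8.** A sequence is a *$\Gamma$-descent sequence* if $F(x_{k+1})\le F(x_k)$ and $l\,d^2(x_k,x_{k+1})\le\Gamma u_l(x_k)$ for all $k$.

Both algorithms generate $8$-descent sequences, as does every method that takes admissible steps.

**Theorem 2.** *The following are equivalent.*

(a) (PPL) *holds on $\Omega$.*

(b) *There is $q\in(0,1)$ such that all sequences of Algorithm 2 starting in $\Omega$ satisfy $\Pi_z(x_{k+1})\le q\,\Pi_z(x_k)$ for all $k$ and $z$.*

(c) *There are $\Gamma,C>0$ and $q\in(0,1)$ such that every $x_0\in\Omega$ starts some $\Gamma$-descent sequence with $\Pi_z(x_k)\le Cq^k\Pi_z(x_0)$ for all $k$ and $z$.*

**Proof.** Theorem 1 gives (a)⇒(b), and Lemma 2 gives (b)⇒(c).

Assume (c). Choose $n\ge1$ with $Cq^n\le2^{-m}$, and put $B=5(1+2\Gamma)$. Lemma 3(ii) gives $u_l(x_k)\le B^ku_l(x_0)$, and hence

$$l\,d^2(x_0,x_n)\le\Gamma'u_l(x_0),\qquad\Gamma'=n^2B^n\Gamma.$$

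Inequality (7) at $x_0$ is trivial unless $F(z)<F(x_0)$. In that case $\Pi_z(x_n)\le2^{-m}\Pi_z(x_0)$ shows that some gap has been at least halved. For that index, Lemma 3(i) yields

$$F_i(x_0)-F_i(z)\le2\big(F_i(x_0)-F_i(x_n)\big)\le2(1+3\Gamma')b_i(x_0).$$

The constant is independent of $x_0$ and $z$, which proves (a). ∎

When the nonsmooth terms vanish, the correction is unnecessary. A single step of Algorithm 1 can still miss the ideal decreases, so the proof works with a whole block of iterations.

**Theorem 3.** *Let $g_i=0$ for all $i$. The following are equivalent.*

(a) *There are $C>0$ and $q\in(0,1)$ such that, from every $x_0\in\Omega$, Algorithm 1 converges to a weakly Pareto optimal point $x_*$ with $d(x_k,x_*)\le Cq^ks(x_0)$ for all $k\ge0$.*

(b) (EB) *holds on $\Omega$.*

(c) (PPL) *holds on $\Omega$.*

*More precisely, put $K=l\kappa+2m$ under* (b)*, or $K=2m/\rho$ under* (c)*. If the positive integer $N$ satisfies*

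$$N\ge17K^2\big(2\log_2(20K^2N)\big)^{m+1},\tag{13}$$

*then, for every $x_0\in\Omega$,*

$$s(x_k)\le3K\sqrt N\,2^{-\lfloor k/N\rfloor}s(x_0).\tag{14}$$

*For fixed $m$ one can take $N=O(K^2\log^{m+1}K)$. If all $F_i$ are also convex, then* (a)–(c) *are equivalent to* (PL)*.*

**Proof.** Taking $k=0$ and $\bar x=x_*$ gives (a)⇒(b). Proposition 1 gives (b)⇒(c). We prove (14) and (a) under either (b) or (c).

Dividing $F$ by $l$ preserves the iterates and $\rho$, and replaces $\kappa$ by $l\kappa$. We may thus assume $L\le l=1$. Each

$$\delta_i(x,v)=-\langle\operatorname{grad}F_i(x),v\rangle-\tfrac12\|v\|^2$$

is now strictly concave in $v$. Maximizing first over the direction and then over the length shows that $u_l(x)=s(x)^2/2$ and that the maximizer $v(x)$ has norm $s(x)$. Writing $s_k=s(x_k)$, we have

$$d(x_k,x_{k+1})=s_k,\qquad F_i(x_k)-F_i(x_{k+1})\ge s_k^2/2\quad(i\in I).\tag{15}$$

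*Step 1: a comparison direction.* For $x\in\Omega$, choose $v^j\in A(x)$ attaining $b_j(x)$ and put $\hat w=\sum_jv^j$. Lemma 1(iv) gives $\|\hat w\|\le2ms(x)$. Admissibility gives $-\langle\operatorname{grad}F_i(x),\hat w\rangle\ge b_i(x)$ for every $i$.

Set $w(x)=\hat w+\exp_x^{-1}\bar x$ under (b), and $w(x)=\hat w/\rho$ under (c). Then $\|w(x)\|\le Ks(x)$. Define

$$a_i(x)=K^2s(x)^2-\langle\operatorname{grad}F_i(x),w(x)\rangle.$$

Under (b), inequality (2) gives $a_i(x)\ge b_i(x)+F_i(x)-F_i(\bar x)$. Under (c), we have $a_i(x)\ge b_i(x)/\rho$. In both cases $a_i(x)\ge b_i(x)\ge s(x)^2/2$, and

$$\text{every }z\in M\text{ satisfies }F_i(x)-F_i(z)\le a_i(x)\text{ for some }i.\tag{16}$$

*Step 2: three estimates.* For $x,y\in\Omega$, put $E(x,y)=\frac32K^2s(x)^2+Ks(x)d(x,y)$ and $w'=P_{x,y}w(x)$. Smoothness gives

$$\delta_i(y,w')\ge a_i(x)-E(x,y)\qquad(i\in I).$$

Applying (16) to $z=\exp_yw'$ and using Lemma 1(i), we obtain

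$$\min_i\{F_i(x)-F_i(y)\}\le E(x,y).\tag{17}$$

If $s(y)>0$, let $t=s(y)^2/(s(y)^2+2E(x,y))$. Concavity gives $\delta_i(y,tw'+(1-t)v(y))\ge t\,a_i(x)\ge0$ for all $i$. This step is admissible at $y$, so $t\,a_i(x)\le b_i(y)\le a_i(y)$. Thus

$$a_i(x)\le\Big(1+\frac{2E(x,y)}{s(y)^2}\Big)a_i(y).\tag{18}$$

Finally, doubling $w(x)$ gives

$$\delta_i(x,2w(x))\ge2a_i(x)-4K^2s(x)^2.\tag{19}$$

*Step 3: a bound within one block.* Let $S=(\sum_{k<N}s_k^2)^{1/2}$. By (15), the path $x_0,\dots,x_N$ has length at most $\sqrt N S$. Inequality (17) for $x_0$ and $x_N$ gives $S^2\le3K^2s_0^2+2K\sqrt N s_0S$. Hence

$$S\le Ks_0(\sqrt N+\sqrt{N+3})\le3K\sqrt Ns_0,$$

and therefore

$$s_k\le3K\sqrt Ns_0,\qquad d(x_j,x_k)\le3KNs_0\qquad(0\le j,k<N).\tag{20}$$

*Step 4: the slope is halved within one block.* Suppose instead that $s_k>s_0/2>0$ for all $k<N$. By (20), $2E(x_j,x_k)\le45K^4N^2s_0^2$ for $j,k<N$. Consider the $m+1$ positive sequences

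$$a_1(x_k),\ \dots,\ a_m(x_k),\ s_k^2\qquad(0\le k<N).$$

By (18) and (20), the ratio of the largest to the smallest term of each is at most $181K^4N^2$. The values of each sequence are therefore covered by at most $2\log_2(20K^2N)$ intervals of the form $[\mu,2\mu)$.

By (13) and the pigeonhole principle, there is a set $H\subset\{0,\dots,N-1\}$ with $|H|\ge17K^2$ on which each sequence varies by a factor less than $2$. Let $j=\min H$ and $k=\max H$. By (15), for every $i$,

$$F_i(x_j)-F_i(x_k)\ge\tfrac12\sum_{n\in H\setminus\{k\}}s_n^2\ge\tfrac14(|H|-1)s_k^2\ge4K^2s_k^2.$$

For $z=\exp_{x_k}(2w(x_k))$, inequality (19) and Lemma 1(i) now give

$$F_i(x_j)-F_i(z)\ge2a_i(x_k)>a_i(x_j)\qquad\text{for all }i.$$

This contradicts (16).

*Step 5: convergence.* Steps 3 and 4 apply with any iterate as the starting point. There are thus indices $0=k_0<k_1<\cdots$ with $k_{n+1}-k_n\le N$ and $s_{k_{n+1}}\le s_{k_n}/2$. Applying (20) from $k_n$ proves (14).

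By (14) and (15), the iterates converge to a point $x_*\in\Omega$ with the estimate in (a), where $q=2^{-1/N}$. The slope is continuous in the smooth case, so $s(x_*)=0$ and all $a_i(x_*)$ vanish. By (16), $x_*$ is weakly Pareto optimal.

*Step 6: the convex case.* Return to the original scaling and assume (EB). Since $\bar x$ is Pareto stationary, separation gives a convex combination $F_\lambda=\sum_i\lambda_iF_i$ with $\operatorname{grad}F_\lambda(\bar x)=0$. By convexity, $\bar x$ minimizes $F_\lambda$. Hence

$$u_0(x)\le F_\lambda(x)-F_\lambda(\bar x)\le\tfrac L2\kappa^2s(x)^2=L^2\kappa^2u_L(x),$$

which is (PL). The converse is in Proposition 1. ∎

### 3.3. Examples

Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(\xi)=3\min\{\xi^2,1\}$. Then $\varphi(\xi)=\xi^4/4$ on $[-1,1]$, and $\varphi'(\xi)+3\xi^2$ is convex. Points of $\mathbb R^2$ are written $x=(\xi,\eta)$.

**Example 1 (the correction is needed).** Put $h(x)=\eta+\varphi'(\xi)$ and

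$$F_1=\varphi(\xi)+\eta^2/2,\qquad F_2=\max\{h,0\}-F_1.$$

This has the form (3) with $L=9$, $g_1=0$, $g_2=\max\{h+3\xi^2,3\xi^2\}$ and $f_2=-F_1-3\xi^2$. Let $\Omega=\{F_1\le\alpha\}$ with $\alpha>0$ small.

We first verify (EB). Points with $h\le0$ minimize $F_1+F_2$, so they are weakly Pareto optimal. Let $x\in\Omega$ have $h(x)>0$, and put $\sigma=2|\xi|^3+|\eta|$. For $w=-(4\operatorname{sgn}\xi,1)$, we have $-F_1'(x;w)=4|\xi|^3+\eta\ge\sigma$ and $-F_2'(x;w)\ge1/2\ge\sigma$. Thus $s(x)\ge\sigma/5$. Define

$$\bar\xi=\xi-\xi^3,\qquad\bar\eta=-\sqrt{\eta^2+2\big(\varphi(\xi)-\varphi(\bar\xi)\big)}.$$

Convexity gives $\bar\xi^6\le\varphi(\xi)-\varphi(\bar\xi)\le\xi^6$. Consequently $h(\bar x)\le0$, $F_1(\bar x)=F_1(x)$, $F_2(\bar x)\le F_2(x)$ and $\|x-\bar x\|\le2\sigma$. So (EB) holds with $\kappa=10$, and Algorithm 2 converges linearly from every point of $\Omega$.

Now let $x\in\Omega$ have $\xi,\eta>0$. The unique maximizer of $\delta_1(x,\cdot)$ is $v=-(\xi^3,\eta)/l$, and $x+v$ again has positive coordinates. Moreover,

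$$\delta_2(x,v)-\delta_1(x,v)=h(x)-h(x+v)-2l\|v\|^2-3v_1^2\ge\frac{\eta+\xi^5-3(\eta^2+\xi^6)}l\ge0.$$

Thus $v$ is the step of Algorithm 1. From this set of starting points, which has nonempty interior,

$$\xi_{k+1}=\xi_k-\xi_k^3/l,\qquad\eta_{k+1}=(1-1/l)\eta_k,$$

so $\xi_k^2\sim l/(2k)$. Since $F_1\ge0$, $F(0)=0$ and $F_2(x_k)\ge F_1(x_k)$, we get

$$u_0(x_k)=F_1(x_k)\sim\frac{l^2}{16k^2}.$$

Algorithm 1 is therefore sublinear. Also $u_L(x_k)\le\|\nabla F_1(x_k)\|^2/(2L)=O(k^{-3})$, so (PL) fails.

**Example 2 (the error bound is strictly weaker in the smooth case).** On $\mathbb R$, choose a smooth $\chi\ge0$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Choose a smooth $\beta\ge0$ supported in $[-3,-2]$ with maximum $1$. Put

$$F_2(x)=x\chi(x),\qquad F_1=F_2^2/2-\beta,\qquad g_1=g_2=0,\qquad\Omega=\{F_2\le1\}.$$

If $x\le0$ and $F_2(z)<F_2(x)$, then $z\in(-1,0)$ and $F_1(z)>F_1(x)$. So every $x\le0$ is weakly Pareto optimal. For $0<x\le1$ we have $s(x)=x$, and $\bar x=0$ verifies (EB) with $\kappa=1$.

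However, comparison with a maximizer of $\beta$ gives $u_0(x)\ge x$ for these $x$, whereas $u_L(x)=x^2/(2L)$. Theorem 3 applies although (PL) fails.

**Example 3 (domination cannot be dropped from the error bound).** Let $g_1=g_2=0$ and

$$F_1=\eta,\qquad F_2=\varphi(\xi)-\xi\eta-\eta+\eta^2.$$

The function $V(\eta)=\min_\xi F_2(\xi,\eta)$ satisfies $V(0)=0$ and $V'(\eta)=-(\varphi')^{-1}(\eta)-1+2\eta<0$ for $\eta<1/2$. Hence the points $(\xi,\xi^3)$ near the origin are weakly Pareto optimal. Also, $\Omega=\{F_1\le\alpha,\ F_2\le\alpha\}$ shrinks to the origin as $\alpha\downarrow0$. Fix a small $\alpha>0$.

With $e=\xi^3-\eta$, the direction $(-\operatorname{sgn}e,-|e|/4)$ shows that $s(x)\ge|e|/8$ on $\Omega$. The distance from $x\in\Omega$ to the weakly Pareto optimal set is therefore at most $8s(x)$.

At $x=(\xi,0)$ with small $\xi>0$, however, $s(x)\le\xi^3$. Any weakly Pareto optimal $\bar x$ with $F(\bar x)\le F(x)$ has $\bar\xi^3=\bar\eta\le0$, so $d(x,\bar x)\ge\xi$. Thus (EB) fails, and so does Theorem 3(a).

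## 4. Conclusion

For problem (3), the partial PL inequality gives linear convergence of the corrected proximal gradient algorithm on every Hadamard manifold. It is also necessary in the uniform sense of Theorem 2. When the nonsmooth terms vanish, it is equivalent to (EB) and characterizes uniform linear convergence of the original algorithm to weakly Pareto optimal points.

We do not claim that the constants are optimal. In particular, the bound (13) grows at least exponentially with the number of objectives, and we do not know whether Algorithm 1 admits a polynomial bound. Inexact solution of the subproblems is not treated here.

## References

[1] The source paper (in Chinese), on the multiobjective proximal gradient algorithm on Hadamard manifolds; see its Algorithm 1 and Theorem 3.

[2] W. Huang and K. Wei, Riemannian proximal gradient methods (extended version), arXiv:1909.06065.

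[3] R. Bergmann, H. Jasa, P. John and M. Pfeffer, The intrinsic Riemannian proximal gradient method for convex optimization, arXiv:2507.16055.

[4] J. Fliege and B. F. Svaiter, Steepest descent methods for multicriteria optimization, *Math. Methods Oper. Res.* 51 (2000), 479–494.

[5] H. Tanabe, E. H. Fukuda and N. Yamashita, Proximal gradient methods for multiobjective optimization and their applications, *Comput. Optim. Appl.* 72 (2019), 339–361.

[6] H. Tanabe, E. H. Fukuda and N. Yamashita, Convergence rates analysis of a multiobjective proximal gradient method, arXiv:2010.08217.

[7] H. Tanabe, E. H. Fukuda and N. Yamashita, New merit functions for multiobjective optimization and their properties, arXiv:2010.09333.

[8] J. Chen, L. Tang and X. Yang, Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration, arXiv:2411.07253.

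[9] J. Chen, L. Tang and X. Yang, A subspace minimization Barzilai–Borwein method for multiobjective optimization problems, arXiv:2405.07996.

[10] J. Chen and X. Yang, Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions, arXiv:2606.26792.

[11] Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.* 46 (1993), 157–178.

[12] H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition, *ECML PKDD*, 2016.

[13] D. Drusvyatskiy and A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, arXiv:1602.06661.

[14] H. Zhang, New analysis of linear convergence of gradient-type methods via unifying error bound conditions, arXiv:1606.00269.

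[15] E. Kalai and M. Smorodinsky, Other solutions to Nash's bargaining problem, *Econometrica* 43 (1975), 513–518.

[16] H. Raiffa, Arbitration schemes for generalized two-person games, in *Contributions to the Theory of Games II*, Princeton University Press, 1953.

[17] J. F. Nash, The bargaining problem, *Econometrica* 18 (1950), 155–162.

[18] A. Navon et al., Multi-task learning as a bargaining game, arXiv:2202.01017.

[19] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, 2014.

[20] C. Udrişte, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer, 1994.
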